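\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{\textbf{\fontsize{16pt}{18pt}\selectfont A Nearly Linear Lower Bound on
Queues per Neighbor for Convex Formulations of Optimal Broadcasting on Cyclic
Overlays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed broadcasting algorithms are commonly obtained by decomposing a
convex program, with one queue for each constraint that couples neighboring
users. On acyclic overlays, one queue per neighbor is enough for the maximum
broadcast rate. On general overlays with $n$ users, the flow formulation needs
up to $n-1$ queues at each user. Can a better formulation close this gap? We
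show that it cannot, up to a factor $n^{o(1)}$. We construct cyclic overlays in
which almost half of the users have two neighbors, yet these users keep
$n^{1-o(1)}$ queues on average in every local convex formulation that is optimal
for all edge capacities. The formulation may be tailored to the overlay, and
users may have any number of auxiliary variables and private convex
constraints. We require that coupling constraints be sums of convex terms of
individual users, and that capacities enter only as bounds on link rates. For
each $\epsilon>0$, the bound $n^{1-\epsilon}$ survives a sufficiently small
inverse-polynomial loss of rate. We also obtain $n^{1/2-o(1)}$ on overlays in
which every user has at most three neighbors.
\end{abstract}

\section{Introduction}

In a live streaming system, one source has to deliver the same contents to a
large population of users. Each user talks to a few others, and it is desirable
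that the state it keeps should depend on the number of its neighbors and not on
the population.

We ask how much state is needed to reach the maximum broadcast rate by
Lagrangian decomposition. In this method, rate maximization is written as a
convex program whose variables are divided among the users. Every constraint
that involves several users receives a multiplier, which is maintained as a
queue. The choice of the program thus determines the number of queues.

Edmonds \cite{edmonds} showed that packing spanning trees achieves the minimum
source--receiver cut. Expressing this cut condition by one flow per receiver
leads to the back-pressure algorithms of Ho and Viswanathan \cite{ho} and of
Zhang, Shao and Chen \cite{icnp}. They allow cycles, but each of the $n$ users
keeps about $n$ queues.

Zhang, Chen, Li and Huang \cite{source} found a formulation with \emph{one queue
per neighbor} that is optimal under arbitrary underlay capacity constraints. It
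requires an acyclic overlay, where it is enough to check the cuts around single
users. Sinha {\em et al.} \cite{dag} obtained an optimal policy for acyclic
wireless networks from in-order delivery. They also showed that in-order
delivery can lose throughput on a cyclic network. That example concerns one
class of policies and leaves room for other formulations.

Some algorithms for cyclic networks keep few queues by working outside this
method. The rule of Massouli\'e {\em et al.} \cite{massoulie} compares the
packets held by neighbors, and supports any given feasible rate under edge
capacities. The policy of Sinha and Modiano \cite{umw} has one virtual queue per
link, but computes minimum-weight spanning trees of the whole network.

The closest lower bounds concern linear descriptions of the spanning tree
polytope. Pokutta \cite{pokutta} proved a cubic bound for symmetric
descriptions, and Pelleriti and Pokutta \cite{pp} a near-cubic bound for general
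ones. These results count all inequalities, including those that a user could
handle privately, so they do not bound the number of queues. Bounds on the
number of prices exchanged between agents are classical in mechanism design
(see Nisan and Segal \cite{ns} and the references there), but concern other
allocation problems.

These works leave open whether the result of \cite{source} extends to cyclic
overlays. We study the question for \emph{local convex formulations}, defined in
Section~\ref{sec:statement}. Their coupling constraints are sums of convex terms
of neighboring users, and capacities enter only as bounds on link rates. Our
contributions are as follows.
\begin{enumerate}
\item We give cyclic overlays on which every such formulation that is optimal
for all edge capacities keeps $n^{1-o(1)}$ queues, on average, at users with
only two neighbors. The flow formulation is therefore best possible in the worst
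case, up to a factor $n^{o(1)}$. For each $\epsilon>0$, the bound
$n^{1-\epsilon}$ holds even if a fraction $n^{-\kappa}$ of the rate may be lost,
where $\kappa$ depends on $\epsilon$.
\item Under the same assumptions, we obtain the bound $n^{1/2-o(1)}$ on overlays
in which no user has more than three neighbors.
\end{enumerate}
Both follow from a nearly quadratic lower bound on the rank of any matrix that
lies between two cut matrices. Table~\ref{tab:comparison} compares the bounds.

\begin{table*}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
References & Overlay & Type of bound & Queues at a user\\
\hline
\cite{ho}, \cite{icnp} & every overlay & upper & $O(n)$\\
\hline
\cite{source} & acyclic overlays & upper & $O(\mbox{number of neighbors})$\\
\hline
This work & the cyclic overlay $G_t$ & lower &
$n^{1-o(1)}$ on average over two-neighbor relays\\
\hline
This work & the cyclic overlay $G_t'$ of degree three & lower &
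$n^{1/2-o(1)}$ on average over two-neighbor relays\\
\hline
\end{tabular}
\caption{Number of queues in optimal local convex formulations with $n$
users.\label{tab:comparison}}
\end{table*}

\section{Problem Setting and Notations}

An overlay is a directed graph $G=(V,E)$ with $n$ users and a source $s\in V$.
Two users are neighbors if a link joins them in either direction, and $N[v]$
consists of $v$ and its neighbors. We write $z$ for the broadcast rate and
$\boldsymbol{r}=(r_e)_{e\in E}$ for the link rates.

The model of \cite{source} allows any underlay constraints
$A\boldsymbol{r}\leq\boldsymbol{C}$. For a lower bound it is enough to consider
edge capacities, $\boldsymbol{r}\leq\boldsymbol{C}$. The maximum broadcast rate
is then
\begin{equation}
B(\boldsymbol{C})=\min_{\emptyset\neq V'\subseteq V\setminus\{s\}}\;
\sum_{e\text{ enters }V'}C_e.\label{eq:cut}
\end{equation}

We write $[t]=\{1,\dots,t\}$. A \emph{$p$-random subset} of a set contains each
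element independently with probability $p$. On the subsets $S$ of a finite set,
the functions
\[
\chi^p_J(S)=\prod_{v\in J}\frac{\mathbf{1}_{v\in S}-p}{\sqrt{p(1-p)}}
\]
form an orthonormal basis for this distribution. We use two standard facts.

\begin{prop}\label{prop:trace}
If a real square matrix $\Psi$ has rank at most $d$, then
$\sum_k|\Psi_{kk}|\leq\sqrt{d}\,\|\Psi\|_F$.
\end{prop}

Indeed, after changing the signs of some rows, the left side is the trace. The
trace is at most the sum of the singular values, at most $d$ of which are
nonzero. See Alon \cite{alon} for this way of bounding rank.

\begin{prop}[Hypercontractivity {\cite[Ch.~10]{odonnell}}]\label{prop:hyper}
Let $0<p\leq1/2$ and $\omega>2$. If $g$ is a linear combination of the
$\chi^p_J$ with $|J|\leq2$, then
$\|g\|_\omega\leq(\omega-1)p^{-1}\|g\|_2$, where the norms are taken over a
$p$-random subset.
\end{prop}

\section{Problem Statement}\label{sec:statement}

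A \emph{local convex formulation} for $G$ consists of the following data, none
of which depends on $\boldsymbol{C}$.
\begin{itemize}
\item Each user $v$ owns a vector $x_v$ of any finite dimension, which ranges
over an arbitrary convex set $\mathcal{K}_v$. The rate $z$ is a coordinate of
$x_s$. Each $r_e$ is a coordinate of the vector of one end of $e$.
\item Each user $v$ keeps finitely many \emph{coupling constraints}
\begin{equation}
\sum_{w\in N[v]}g_w(x_w)\leq0,\label{eq:coupling}
\end{equation}
each with its own convex functions $g_w:\mathcal{K}_w\to\mathbb{R}$. An equality
is allowed if the $g_w$ are affine. Each coupling constraint costs $v$ one
\emph{queue}, namely its multiplier.
\end{itemize}
A point is \emph{feasible for} $\boldsymbol{C}$ if it satisfies all these
constraints and $\boldsymbol{r}\leq\boldsymbol{C}$. We do not charge for the
capacity constraints or for the sets $\mathcal{K}_v$. The sum in
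(\ref{eq:coupling}) is what makes the Lagrangian split among the users.

The formulation is \emph{$\alpha$-optimal} if, for every $\boldsymbol{C}\geq0$,
all feasible points have $z\leq B(\boldsymbol{C})$ and some feasible point has
$z\geq\alpha B(\boldsymbol{C})$. It is \emph{optimal} if it is $1$-optimal.

The formulation of \cite{source} is of this type. Each user owns its incoming
rates. For each incoming neighbor, it keeps one constraint that compares its
total receiving rate with that of the neighbor, or with $z$.

The flow formulation is also of this type. The owner of $r_e$ holds a flow
$f^k_e\in[0,r_e]$ for each receiver $k$, and each $v\neq k$ keeps the constraint
\[
z\mathbf{1}_{v=s}+\sum_{e\text{ enters }v}f^k_e\leq
\sum_{e\text{ leaves }v}f^k_e .
\]
By the max-flow min-cut theorem this is optimal on every overlay, with at most
$n-1$ queues per user. Our problem is to decide whether users with few neighbors
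can always do with substantially fewer.

\section{Problem Reformulation and Justification}

\subsection{Problem Reformulation}

The overlay $G_t$ has the source $s$ and, for each $u\in[t]$, a path
\[
u^1\leftrightarrow u^2\leftrightarrow u^3\leftrightarrow u^4
\]
with links in both directions, called \emph{bridge} $u$. It also has the
\emph{left links} $(u^1,v^1)$ for $u\neq v$, and the \emph{right links}
$(u^4,v^4)$ for $u\neq v$ and $(s,u^4)$ for all $u$. Thus $n=4t+1$. The $2t$
users $u^2,u^3$ are called \emph{relays}, and each has two neighbors. The users
$u^1,u^2$ form the \emph{left side} and the others the \emph{right side}. Only
relays have a neighbor on the opposite side.

The overlay $G_t'$ is obtained by replacing $s$, each $u^1$ and each $u^4$ by a
two-way path of $2t$ users on the same side. The first user of the path becomes
the source or takes over the links to the relay. The remaining links of the
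replaced user, at most $2t-1$ in number, are attached to distinct users of the
path. The paths replacing $u^1$ and $u^4$ count as part of bridge $u$. Here
$n=4t^2+4t$, and every user has at most three neighbors.

We test a formulation on the following trees. Fix $m\geq1$. A \emph{plan}
$T=(H,X,\pi)$ consists of
\begin{itemize}
\item a tuple $H=(h_0,\dots,h_m)$ of distinct elements of $[t]$, with
\emph{center} $h_0$ and \emph{hubs} $h_1,\dots,h_m$;
\item a set $X\subseteq[t]\setminus H$ of \emph{leaves};
\item a parent map $\pi:X\to\{h_1,\dots,h_m\}$.
\end{itemize}
We also write $H$ for the set of its entries. In the plan, right links carry the
contents from the source to bridge $h_0$, and from there to every other bridge
outside $X$. A left link carries them from bridge $\pi(v)$ to bridge $v$ for
each $v\in X$. Let $\boldsymbol{C}_T$ be $0$ on the left and right links that
the plan does not use, and $1$ on all other links. Every user is reachable, so
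$B(\boldsymbol{C}_T)\geq1$.

For $S\subseteq[t]$, call $v\in S\cap X$ an \emph{orphan} of $S$ if
$\pi(v)\notin S$. The left and right links that enter the union of the bridges
in $S$ have total capacities
\begin{align*}
a_T(S)&=\text{number of orphans of }S,\\
b_T(S)&=\begin{cases}1&\text{if }h_0\in S,\\
|S\setminus X|&\text{otherwise,}\end{cases}
\end{align*}
respectively. We consider functions $F_T$ on the subsets of $[t]$, one for each
plan, with $F_T(\emptyset)=0$ and
\begin{equation}
1-\tau-b_T(S)\leq F_T(S)\leq a_T(S)\quad\text{for }S\neq\emptyset.
\label{eq:sandwich}
\end{equation}
The reformulated problem is to minimize the dimension of their linear span.

One may read $F_T(S)$ as the capacity that the left side promises to supply to
the cut $S$. The left side must keep its promise, and the right side must supply
the rest. All these promises have to be conveyed through the queues at the
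relays.

\subsection{Reformulation Justification}

To make this reading precise, we combine the left half of one solution with the
right half of another, as in message-space arguments \cite{ns}. Duality then
produces a factorization, in the spirit of Yannakakis \cite{yannakakis}.

\begin{thm}\label{thm:reduction}
Let $0\leq\tau<1$ and $1\leq m<t$. Suppose that a $(1-\tau)$-optimal local
convex formulation for $G_t$ or $G_t'$ keeps $Q$ queues in total at the relays.
Then there are functions $F_T$ satisfying (\ref{eq:sandwich}) whose span has
dimension at most $Q+1$.
\end{thm}

\begin{IEEEproof}
For each plan $T$, choose a point $x^T$ that is feasible for $\boldsymbol{C}_T$
and has $z\geq1-\tau$. Write the constraints kept by relays as
$g^{\rm L}(x^{\rm L})+g^{\rm R}(x^{\rm R})\leq0$, with equality in the
appropriate coordinates. Here $x^{\rm L},x^{\rm R}$ are the variables of the two
sides, and $g^{\rm L},g^{\rm R}$ take values in $\mathbb{R}^Q$. Every other
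constraint involves one side only. Put $y_T=g^{\rm L}(x^{T,\rm L})$.

Let $\lambda,\lambda'$ be probability distributions on plans with
\begin{equation}
\textstyle\sum_T\lambda_Ty_T=\sum_T\lambda'_Ty_T.\label{eq:match}
\end{equation}
Set $x^{\rm L}=\sum_T\lambda_Tx^{T,\rm L}$ and
$x^{\rm R}=\sum_T\lambda'_Tx^{T,\rm R}$. The constraints on one side hold by
convexity. Moreover,
\[
\textstyle g^{\rm L}(x^{\rm L})\leq\sum_T\lambda_Ty_T
=\sum_T\lambda'_Ty_T\leq-g^{\rm R}(x^{\rm R}),
\]
with equality in the coordinates of equality constraints. So the combined point
is feasible for the capacities that equal $\sum_T\lambda_T\boldsymbol{C}_T$ on
left links, $\sum_T\lambda'_T\boldsymbol{C}_T$ on right links, and $1$
elsewhere. It has $z\geq1-\tau$. By (\ref{eq:cut}), every nonempty $S$ satisfies
\[
\textstyle\sum_T\lambda_Ta_T(S)+\sum_T\lambda'_Tb_T(S)\geq1-\tau .
\]

Minimizing the left side subject to (\ref{eq:match}) is a feasible linear
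program. Its dual gives $\theta_S\in\mathbb{R}^Q$ and numbers
$\sigma_S,\sigma'_S$ with $\sigma_S+\sigma'_S\geq1-\tau$ such that, for all $T$,
\[
\sigma_S+\theta_S\cdot y_T\leq a_T(S),\qquad
\sigma'_S-\theta_S\cdot y_T\leq b_T(S).
\]
Put $F_T(S)=\sigma_S+\theta_S\cdot y_T$, with $\sigma_\emptyset=0$ and
$\theta_\emptyset=0$. These functions satisfy (\ref{eq:sandwich}). They lie in
the span of $S\mapsto\sigma_S$ and the $Q$ coordinates of $S\mapsto\theta_S$.
\end{IEEEproof}

\section{Lower Bound Analysis}

\subsection{Parameters and Outline}

Fix $\delta\in(0,1)$ and define the constants
\begin{gather*}
\beta=\delta/5,\qquad m=\lceil2/\beta\rceil,\qquad\gamma=\beta/(2m+3),\\
j=\lceil9/\gamma\rceil,\qquad\ell=\lceil(2j+3)/\gamma\rceil,\qquad
\xi=3^{-\ell}.
\end{gather*}
Let $t$ be sufficiently large in terms of $\delta$, and put
\[
q=t^{-\gamma},\qquad\tau=t^{-j-2}.
\]
Constants in asymptotic notation may depend on $\delta$.

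Until the end of the proof of Theorem~\ref{thm:rank}, we assume for a
contradiction that functions $F_T$ satisfying (\ref{eq:sandwich}) span a space
$\F$ of dimension
\begin{equation}
d\leq t^{2-\delta}.\label{eq:assume}
\end{equation}
We use five immediate consequences of (\ref{eq:sandwich}).
\begin{enumerate}
\item[(P1)] $|F_T(S)|\leq t$ for all $S$.
\item[(P2)] $F_T(S)\leq0$ if $S$ has no orphan.
\item[(P3)] $F_T(S)\geq-\tau$ if $h_0\in S$.
\item[(P4)] $F_T(S)\geq1-\tau$ if $\emptyset\neq S\subseteq X$.
\item[(P5)] $F_T(S)\geq-m$ if $S\subseteq X\cup H$.
\end{enumerate}

By (P2) and (P3), $F_T$ is almost zero on sets that contain the center and have
no orphan. We first choose the parents so that this remains true for typical
sets with at most $j$ orphans. We then extend it to typical sets of leaves,
together with the center and some hubs. Without the center, however, adding the
hubs to a set of leaves lowers $F_T$ from at least $1-\tau$ to at most $0$. So
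$F_T$ must record an interaction between the center and some hub. There are
$\Omega(t^2)$ such pairs, which will be too many for (\ref{eq:assume}).

\subsection{Parent Selection}

A \emph{probe} $c=(H,i,I,\pi)$ consists of a plan $(H,I,\pi)$ with
$1\leq|I|\leq j$ and an index $i\in\{0,\dots,m\}$. Its \emph{pairs} are
$(v,\pi(v))$ for $v\in I$. Put
\[
D_c=H\cup I,\qquad K_c=I\cup\{h_0,\dots,h_i\}.
\]

A \emph{frame} is a partition $(O,M,Y)$ of $[t]$ together with a set
$P\subseteq Y$. In a random frame, each element chooses one of the three parts
uniformly and independently, and $P$ is a $q^2$-random subset of $Y$.

Let $W\subseteq[t]$. A frame \emph{exposes $c$ in $W$} if there are $f\in\F$ and
a set $S$ with
\[
(P\cap W)\setminus D_c\subseteq S\subseteq Y\setminus D_c
\]
such that
\begin{enumerate}
\item[(E1)] $|f(S\cup K_c)|>t\tau$;
\item[(E2)] $|f(S')|\leq\tau$ for every $S'\subseteq[t]$ that contains $h_0$,
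avoids $O\setminus D_c$, and satisfies $\pi(S'\cap I)\subseteq S'$.
\end{enumerate}
Informally, some function in $\F$ notices the orphans of the probe. Exposure
depends only on the frame outside $D_c$, and on $P$ only through $P\cap W$. We
call $c$ \emph{live in $W$} if a random frame exposes it in $W$ with probability
at least $q$.

The next lemma removes all live probes by giving up a few elements and banning a
few parents for each leaf.

\begin{lem}\label{lem:greedy}
There are sets $W,R\subseteq[t]$ and $\Gamma\subseteq[t]\times[t]$ such that:
\begin{enumerate}
\item[(a)] $|W|=t-o(t)$ and $|R|=o(t)$;
\item[(b)] each $v\in W$ has fewer than $t^{1-\beta}$ pairs $(v,h)$ in $\Gamma$;
\item[(c)] no probe with $H\subseteq W\setminus R$, $I\subseteq W$ and no pair
in $\Gamma$ is live in $W$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We choose probes one at a time. At any moment, $\Gamma$ is the set of pairs of
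the probes chosen so far, and $W$ is the set of $v$ with fewer than
$t^{1-\beta}$ pairs $(v,h)\in\Gamma$. The set $R$ consists of the elements that
belong to $H$ for at least $t^{1-2\beta}$ chosen probes. As long as some probe
violates (c), we choose it and update the three sets.

Let $N=\lceil t^{2-3\beta}\rceil$. While at most $N$ probes have been chosen,
\begin{align*}
t-|W|&\leq jN/t^{1-\beta}=O(t^{1-2\beta}),\\
|R|&\leq(m+1)N/t^{1-2\beta}=O(t^{1-\beta}).
\end{align*}
So it suffices to show that the process stops before it has chosen $N$ probes.
Suppose that it does not, and halt it after $N$ choices. Write $H_c,I_c,\pi_c$
for the data of a chosen probe $c$. Let $W_c$ be the set $W$ just before $c$ was
chosen, and let $W_*\subseteq W_c$ be the final one. We will build a large
matrix that is nearly diagonal.

First, we thin out the probes in three steps.
\begin{enumerate}
\item Discard each $c$ with $H_c\not\subseteq W_*$. An element belongs to $H_c$
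for at most $t^{1-2\beta}+1$ probes, so we lose $O(t^{2-4\beta})=o(N)$ probes.
\item Draw an arc from $c$ to $c'\neq c$ if some pair of $c'$ lies in
$I_c\times H_c$. Different probes share no pair, so out-degrees are at most
$j(m+1)$. Keep an independent set of size $\Omega(N)$.
\item Color $[t]$ red and blue, and keep the probes with a red center and blue
hubs. A random coloring keeps a fraction $2^{-m-1}$ in expectation, so some
coloring keeps $\Omega(N)$ probes.
\end{enumerate}

Second, we choose one frame for many probes. Call a remaining probe $c$
\emph{active} if $H_c\subseteq P$, $I_c\subseteq M$, and the frame exposes $c$
in $W_c$. These three events are independent. So $c$ is active with probability
at least
\[
(q^2/3)^{m+1}\,3^{-j}\,q=\Omega(t^{-\beta}).
\]
Fix a frame with $N'=\Omega(t^{2-4\beta})$ active probes. For each of them, take
$f_c$ and $S_c$ from the definition of exposure, and put $Z_c=S_c\cup K_c$. Then
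\begin{equation}
Z_c\cap O=\emptyset,\qquad Z_c\cap M=I_c,\label{eq:parts}
\end{equation}
and $Z_c$ contains every element of $P\cap W_*$ that is not a hub of $c$.

Third, let $c\neq c'$ be active. We check that (E2) for $c'$ applies to $Z_c$.
This set avoids $O$. We have $H_{c'}\subseteq P\cap W_*$, and the center of $c'$
is not a hub of $c$ by step 3. So $Z_c$ contains the center of $c'$. If
$v\in Z_c\cap I_{c'}$, then $v\in I_c$ by (\ref{eq:parts}). Step 2 gives
$\pi_{c'}(v)\notin H_c$, and hence $\pi_{c'}(v)\in Z_c$. Therefore
$|f_{c'}(Z_c)|\leq\tau$.

The matrix $\Psi_{c'c}=f_{c'}(Z_c)/f_{c'}(Z_{c'})$ has rank at most $d$ and unit
diagonal. By (E1), its other entries are at most $1/t$ in absolute value. Since
$N'\leq t^2$, we get $\|\Psi\|_F^2\leq2N'$. Proposition~\ref{prop:trace} gives
$d\geq N'/2=\Omega(t^{2-4\beta})$, which contradicts (\ref{eq:assume}).
\end{IEEEproof}

Fix $W,R,\Gamma$ as in Lemma~\ref{lem:greedy}. Call a tuple $H$ \emph{good} if
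$H\subseteq W\setminus R$ and every $v\in W$ has a hub $h_i$ with
$(v,h_i)\notin\Gamma$. A uniformly random tuple of distinct elements of $W$
fails to be good with probability at most
\begin{equation}
\frac{(m+1)|R|}{|W|}+t\left(\frac{t^{1-\beta}}{|W|-m}\right)^{m}=o(1),
\label{eq:good}
\end{equation}
because $\beta m\geq2$. For good $H$, let $\pi_H(v)$ be the first hub $h_i$ with
$(v,h_i)\notin\Gamma$. For $X\subseteq W\setminus H$, write $F_{H,X}$ for the
function of the plan $(H,X,\pi_H|_X)$.

\subsection{From Few Orphans to Many}

For a parameter $\lambda$, define weights on $\{0,1\}^2$ by
\begin{align*}
\nu_\lambda(1,1)&=\lambda,&\nu_\lambda(1,0)&=\xi-\lambda,\\
\nu_\lambda(0,1)&=q-\lambda,&\nu_\lambda(0,0)&=1-\xi-q+\lambda.
\end{align*}
For $0\leq\lambda\leq q$ these are probabilities. A pair of subsets $(X,S)$ has
\emph{law $\nu_\lambda$} on a ground set if the pairs
$(\mathbf{1}_{v\in X},\mathbf{1}_{v\in S})$ are independent with this
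distribution. Under $\nu_0$ the two sets are disjoint. Under $\nu_q$ the set $S$
is a $(q/\xi)$-random subset of $X$.

Lemma~\ref{lem:greedy} bounds the probability of exposure only by $q$. We need a
much smaller failure probability, and we obtain it by fitting one pair $(X,S)$
into many frames.

\begin{lem}\label{lem:few}
Let $H$ be good, $0\leq i\leq m$, and $I\subseteq W\setminus H$ with
$|I|\leq j$. If $(X,S)$ has law $\nu_0$ on $W\setminus(H\cup I)$, then
\[
\bigl|F_{H,X\cup I}(S\cup I\cup\{h_0,\dots,h_i\})\bigr|\leq t\tau
\]
except with probability at most $t^{-2j-2}$.
\end{lem}

\begin{IEEEproof}
If $I=\emptyset$ there is no orphan, and (P2), (P3) apply. Otherwise the probe
$c=(H,i,I,\pi_H|_I)$ is not live in $W$. We consider frames on
$[t]\setminus D_c$ only. Call a partition $(O,M,Y)$ \emph{bad} if, over the
choice of $P$, the frame exposes $c$ in $W$ with probability more than $1/2$. A
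random partition is bad with probability at most $2q$.

Draw $\ell$ independent partitions $(O_k,M_k,Y_k)$. Let
$X=W\cap\bigcap_kO_k$, and let $S$ be a $(q/\xi)$-random subset of
$W\cap\bigcap_kY_k$. Since $\xi=3^{-\ell}$, the pair $(X,S)$ has the required
law. Call $k$ \emph{safe} if there is a set $P\subseteq S$ such that the frame
$(O_k,M_k,Y_k,P)$ does not expose $c$ in $W$.

Condition on the $k$-th partition alone, and suppose that it is not bad. Then
$S$ is a $3q$-random subset of $W\cap Y_k$. It can thus be coupled to contain
$\lfloor1/q\rfloor$ independent $q^2$-random subsets of $W\cap Y_k$. Each of
these, used as $P$, fails to expose $c$ with probability at least $1/2$. Hence
the probability that no $k$ is safe is at most
\[
(2q)^\ell+\ell\,2^{-\lfloor1/q\rfloor}\leq t^{-2j-2},
\]
where we used $q^\ell\leq t^{-2j-3}$.

Suppose that $k$ is safe, with witness $P$, and let $f=F_{H,X\cup I}$. Since
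$X\subseteq O_k$, every set $S'$ in (E2) has no orphan. So $f$ satisfies (E2) by
(P2) and (P3). Also $P\subseteq S\subseteq Y_k$. As the frame does not expose
$c$, (E1) fails for $f$ and $S$. This is the claimed inequality.
\end{IEEEproof}

We now pass from $\nu_0$ to $\nu_q$. The mean of $F$ is a polynomial in
$\lambda$. Lemma~\ref{lem:few} controls its first coefficients, and the bound on
the rank controls the others. The second step is in the spirit of Razborov's use
of the trace norm \cite{razborov}.

\begin{lem}\label{lem:many}
Let $H$ be good and $0\leq i\leq m$. If $(X,S)$ has law $\nu_q$ on
$W\setminus H$, then
\[
\E\,\bigl|F_{H,X}(S\cup\{h_0,\dots,h_i\})\bigr|=O(1/t).
\]
\end{lem}

\begin{IEEEproof}
For $X,S\subseteq W\setminus H$, put
$\Phi(X,S)=F_{H,X}(S\cup\{h_0,\dots,h_i\})$. This matrix has rank at most $d$,
and its entries are at most $t$ in absolute value. Define
\[
\psi(\lambda)=\sum_{X,S}\Phi(X,S)\prod_{v\in W\setminus H}
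\nu_\lambda(\mathbf{1}_{v\in X},\mathbf{1}_{v\in S}),
\]
and write $\psi(\lambda)=\sum_k\psi_k\lambda^k$.

First let $k\leq j$. Each weight has the form $\nu_0(x,y)\pm\lambda$. So
$\psi_k$ is a signed sum of at most $(4t)^k$ means of $\Phi$. In each mean, the
memberships in $X$ and $S$ are prescribed on a set $J$ of size $k$, and the
other elements follow $\nu_0$. Let $I\subseteq J$ consist of the elements
prescribed to lie in both sets. The prescription on $J\setminus I$ has
probability at least $q^j\geq t^{-j}$ under $\nu_0$. By Lemma~\ref{lem:few}, the
conditional probability that $|\Phi|>t\tau$ is at most $t^{-j-2}$. Each mean
therefore has absolute value at most $t\tau+t\cdot t^{-j-2}=2t^{-j-1}$. As
$4q\leq1$,
\begin{equation}
|\psi_k|\,q^k\leq2/t\qquad(k\leq j).\label{eq:low}
\end{equation}

For the other coefficients, we use the identity
\[
\frac{\nu_\lambda(x,y)}{\nu_{\xi q}(x,y)}=1+\varrho\,
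\frac{x-\xi}{\sqrt{\xi(1-\xi)}}\cdot\frac{y-q}{\sqrt{q(1-q)}},
\]
where $\varrho=(\lambda-\xi q)/\sqrt{\xi(1-\xi)q(1-q)}$. It holds for all
complex $\lambda$. Multiplying over the elements gives
\[
\psi(\lambda)=\sum_J\varrho^{|J|}\Psi_{JJ},\qquad
\Psi_{JJ'}=\E\bigl[\Phi\,\chi^\xi_J(X)\chi^q_{J'}(S)\bigr],
\]
where the mean is over an independent $\xi$-random $X$ and $q$-random $S$. The
matrix $\Psi$ has rank at most $d$, and $\|\Psi\|_F\leq t$ by Parseval's
identity. If $|\lambda|\leq q^{2/3}$, then $|\varrho|=O(q^{1/6})\leq1$. On this
disk, Proposition~\ref{prop:trace} gives $|\psi(\lambda)|\leq t\sqrt d\leq t^2$.
Cauchy's estimate yields $|\psi_k|\leq t^2q^{-2k/3}$, and so
\begin{equation}
\sum_{k>j}|\psi_k|\,q^k\leq t^2\sum_{k>j}q^{k/3}\leq t^2q^{j/3}\leq1/t.
\label{eq:high}
\end{equation}

By (\ref{eq:low}) and (\ref{eq:high}), the mean of $\Phi$ under $\nu_q$ is
$\psi(q)=O(1/t)$. Finally, $|\Phi|\leq\Phi+2\tau$ by (P3).
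\end{IEEEproof}

\subsection{Counting the Queues}

The set $W$ was chosen before $H$. The center and the hubs can therefore be
hidden among the leaves, so that many plans are compared on a single
distribution of cuts. A similar symmetry is used for the two-hub trees of
\cite{pp}.

\begin{thm}\label{thm:rank}
For every $\delta\in(0,1)$ there are integers $m$ and $j$ with the following
property. If $t$ is sufficiently large and $\tau=t^{-j-2}$, then any functions
$F_T$ satisfying (\ref{eq:sandwich}) for all plans with $m$ hubs span a space of
dimension more than $t^{2-\delta}$.
\end{thm}

\begin{IEEEproof}
Take the parameters above, assume (\ref{eq:assume}), and put $p=q/\xi\leq1/2$.
Let $H$ be a uniformly random tuple of distinct elements of $W$, and let $X$ be
a $\xi$-random subset of $W\setminus H$. For good $H$ and $0\leq i\leq m$,
define
\begin{align*}
\mu_i&=\E_S\,F_{H,X}(S\cup\{h_1,\dots,h_i\}),\\
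\mu'_i&=\E_S\,F_{H,X}(S\cup\{h_0,h_1,\dots,h_i\}),
\end{align*}
where $S$ is a $p$-random subset of $X$. Call $(H,X)$ \emph{regular} if $H$ is
good, $|X|\geq\xi t/2$, and $|\mu'_i|\leq1/(8m)$ for all $i$. This has
probability $1-o(1)$, by (\ref{eq:good}), the law of large numbers, and
Lemma~\ref{lem:many} with Markov's inequality.

First, we find an interaction in each regular pair. By (P4),
$\mu_0\geq(1-\tau)\Pr[S\neq\emptyset]\geq1/2$. By (P2), $\mu_m\leq0$. Put
$\mu=\max_i\mu_i\geq1/2$. Some $i\in\{1,\dots,m\}$ has
$\mu_{i-1}-\mu_i\geq\mu/m$, and then
\begin{equation}
\mu_{i-1}-\mu_i-\mu'_{i-1}+\mu'_i\geq\frac{\mu}{m}-\frac1{4m}
\geq\frac{\mu}{2m}.\label{eq:second}
\end{equation}
Fix an index $i$ such that, with probability at least $1/(2m)$, the pair $(H,X)$
is regular and satisfies (\ref{eq:second}).

Second, we put many of these interactions on one ground set. The probability of
an outcome $(H,X)$ depends only on $|X|$. Condition on the set
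$\Lambda=X\cup\{h_0,h_i\}$ and on each hub other than $h_i$. Then $(h_0,h_i)$ is
a uniformly random ordered pair of distinct elements of $\Lambda$, and it
determines $(H,X)$. By averaging, we can fix the conditioning so that at least a
fraction $1/(2m)$ of these pairs give a regular $(H,X)$ satisfying
(\ref{eq:second}). In particular $|\Lambda|\geq\xi t/2$. We obtain a family
$\mathcal{E}$ of $\Omega(t^2)$ two-element sets $e=\{h_0,h_i\}\subseteq\Lambda$,
and we choose one such $(H,X)$ for each. Define
\[
f_e(S)=F_{H,X}(S\cup\{h_1,\dots,h_{i-1}\}),\qquad S\subseteq\Lambda .
\]
The hubs $h_1,\dots,h_{i-1}$ do not depend on $e$. So the functions $f_e$ span a
space of dimension at most $d$.

Third, we estimate their coefficients
$\hat f_e(J)=\E[f_e\chi^p_J]$, taken over a $p$-random subset $S$ of $\Lambda$.
Fix $e$, with its own numbers $\mu_k,\mu'_k,\mu$. Given the four possible values
of $S\cap e$, the means of $f_e$ are $\mu_{i-1},\mu_i,\mu'_{i-1},\mu'_i$. Thus
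(\ref{eq:second}) gives
\begin{equation}
\hat f_e(e)\geq p(1-p)\frac{\mu}{2m}.\label{eq:diag}
\end{equation}
All four means are at most $\mu$, and $f_e\geq-m$ by (P5). Together with (P1),
this shows that
\[
\|f_e\|_1\leq\mu+2m\leq(4m+1)\mu,\qquad\|f_e\|_\infty\leq2t\mu .
\]
Let $g=\sum_{|J|=2}\hat f_e(J)\chi^p_J$ and $\omega=\ln t$. H\"older's
inequality and Proposition~\ref{prop:hyper} give
\begin{align*}
\|g\|_2^2=\E[f_eg]&\leq\|f_e\|_{\omega/(\omega-1)}\|g\|_\omega\\
&\leq\|f_e\|_1^{1-1/\omega}\|f_e\|_\infty^{1/\omega}\,
\frac{\omega}{p}\,\|g\|_2 .
\end{align*}
Hence $\|g\|_2=O(\mu p^{-1}\ln t)$.

Finally, consider $\Psi_{ee'}=\hat f_e(e')/\hat f_e(e)$ for
$e,e'\in\mathcal{E}$. This matrix has rank at most $d$ and unit diagonal. By
(\ref{eq:diag}) and the bound on $\|g\|_2$, each row has Euclidean norm
$O(p^{-2}\ln t)$. Proposition~\ref{prop:trace} gives
\[
d=\Omega\bigl(|\mathcal{E}|\,p^4/\ln^2t\bigr)
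=\Omega\bigl(t^{2-4\gamma}/\ln^2t\bigr).
\]
Since $4\gamma<\delta$, this contradicts (\ref{eq:assume}).
\end{IEEEproof}

Combining the two theorems gives our main result.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $\kappa>0$ such that the following holds
for all sufficiently large $t$. In every $(1-n^{-\kappa})$-optimal local convex
formulation, and in particular in every optimal one, the average number of
queues at the $2t$ two-neighbor relays is
\begin{enumerate}
\item at least $n^{1-\epsilon}$ on $G_t$, where $n=4t+1$;
\item at least $n^{1/2-\epsilon}$ on $G_t'$, where $n=4t^2+4t$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Apply Theorem~\ref{thm:rank} with $\delta=\epsilon/2$, and let $\kappa=j+2$.
Since $n\geq t$, the formulation is $(1-t^{-j-2})$-optimal. By
Theorem~\ref{thm:reduction}, the relays keep $Q>t^{2-\epsilon/2}-1$ queues in
total. For large $t$, the average $Q/(2t)$ exceeds both
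$(4t+1)^{1-\epsilon}$ and $(4t^2+4t)^{1/2-\epsilon}$.
\end{IEEEproof}

We close with three observations on the scope of the result.
\begin{itemize}
\item The proof of Theorem~\ref{thm:reduction} uses only that each side has a
convex feasible set. So even if each side of $G_t$ is run by a central
controller, an optimal formulation needs $n^{2-o(1)}$ multipliers between the
two controllers. The flow formulation has $O(n^2)$ in the whole network.
\item Theorem~\ref{thm:main} is about formulations, and so about the algorithms
obtained by dualizing them. It does not apply to rules that inspect packet
identities \cite{massoulie} or solve a network-wide subproblem at each step
\cite{umw}.
\item We have not proved a lower bound for formulations that may lose a constant
fraction of the rate. For overlays of bounded degree, our results leave the
worst-case number of queues per user between $n^{1/2-o(1)}$ and $n-1$.
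\end{itemize}

\end{document}
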